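# Undesired Equilibria of Modular Geometric Control: A Sharp Worst-Case Cubic Law and the Gain Spread Needed to Remove Them

Claude

*Autonomous unpublished manuscript*

**Abstract.** Modular geometric control attracts each link of a manipulator to its own desired pose on $SE(3)$ and accumulates the resulting wrenches toward the base. This paper determines how close to its target such a robot can rest without having reached it. The setting is set-point regulation of serial chains with $n$ revolute joints, link lengths at most $\ell$, isotropic rotational and translational stiffnesses $\kappa_r,\kappa_p$, and no joint-level feedback. For identical gains, the infimum of the configuration energy of undesired equilibria, over all chains and targets, is $(81/2+o(1))\kappa_r^2/(\kappa_p\ell^2n^3)$. For large $n$ and bounded link inertias, a fixed shoulder carrying identical planar links has exponentially stable undesired equilibria within a factor $4+o(1)$ of this level. Scaling each link's gain by a scalar can clear a fixed neighborhood of the target for all chains only if the gains span a range exponential in $n$. Conversely, a sufficiently large ratio between consecutive gains, independent of $n$, removes every undesired equilibrium. Gradient feedback with a hysteretic logarithm then converges from every initial state.

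## 1. INTRODUCTION

Modularity is attractive in manipulator control because a controller designed for one link can be reused when further links are attached. Virtual decomposition control [2] supports this practice through power flows that cancel between neighboring modules. Hejrati, Barjini, Alcan and Mattila [1] recently combined that architecture with logarithmic feedback on the Euclidean group [3]. In their modular geometric controller (MGC), every link has its own pose error and its own configuration energy.

For a free rigid body, logarithmic feedback has no undesired equilibrium with a rotation error below $\pi$. In a chain, however, the joints absorb part of every wrench, and the remaining parts may balance one another. The relation between critical points of an artificial potential and limits of the controlled motion is classical [4, 5], as is the effect of transmitted loads on joint stiffness [6]. Zhao et al. [7] show that a logarithmic pose cost on a serial chain can be nonconvex. Brüdigam and Manchester [8] report simulations of small mechanisms in which feedback on all link poses has a larger basin than feedback on joint angles. For a single camera, Abdul Hafez [9] gives a weight threshold that excludes spurious minima of a sum of two costs, and certifies regions of attraction.

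In parallel, Tegling, Bamieh and Sandberg [10] have shown that high-order linear consensus loses stability when agents are added without retuning. It is natural to ask whether link-wise geometric feedback has a similar limitation. How close to the target can an undesired equilibrium lie as modules are added, and which gains prevent this? The works above do not address the dependence on the number of links. The limitation found here is nonlinear and cannot be seen in the linearization at the target.

The contributions are as follows. They concern set-point regulation of the chains in Assumption 1, under MGC with a scalar velocity-reference gain or under gradient feedback, without joint-level terms.

- For identical isotropic gains, the worst-case energy of undesired equilibria is determined asymptotically, including its constant (Theorem 1).
- For large $n$ and bounded inertias, an explicit arm has a stable undesired equilibrium at joint-space distance $O(n^{-3/2})$ from a suitable target (Theorem 2).
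- If the link energies are scalar multiples of one continuous positive definite function, an exponential gain spread is necessary to exclude nearby spurious minima for all chains (Theorem 3).
- For the logarithmic energy, an exponential spread is also sufficient. It gives a global error bound independent of $n$ and, with gradient feedback and hysteresis, global convergence (Theorems 4 and 5).

Section 2 sets up the model and a power balance. Sections 3 and 4 treat identical and graded gains. Section 5 discusses the scope of the results, and Section 6 concludes.

## 2. Mathematical Preliminaries

### 2.1. Notation and Geometric Preliminaries

Twists $\eta=(\omega,v)$ and wrenches $F=(\mu,f)$ are vectors in $\mathbb R^6$, paired by $\langle F,\eta\rangle=\mu\cdot\omega+f\cdot v$. Hats are omitted, and $\mathbf e_x,\mathbf e_y,\mathbf e_z$ is the standard basis of $\mathbb R^3$. A twist or wrench is *planar* if its first component is parallel to $\mathbf e_z$ and its second is perpendicular to $\mathbf e_z$.

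On $|\omega|<2\pi$ the exponential map is a local diffeomorphism. If $\exp\eta$ moves with body twist $V$, then $\dot\eta=\Lambda(\eta)V$, where $\Lambda(\eta)=\mathrm{ad}_\eta/(1-\exp(-\mathrm{ad}_\eta))$ is understood as a power series. The translation $p$ of $\exp\eta$, split along and across $\omega$, satisfies
$$|v|^2=|p_\parallel|^2+\Big(\frac{|\omega|/2}{\sin(|\omega|/2)}\Big)^2|p_\perp|^2. \tag{1}$$

Fix $\kappa_r,\kappa_p,\ell>0$ and put
$$K=\mathrm{diag}(\kappa_rI_3,\kappa_pI_3),\qquad \beta=\frac{\kappa_r^2}{\kappa_p\ell^2}.$$
Constants $C$ may change from line to line. They depend only on $\kappa_r,\kappa_p,\ell$ and on parameters explicitly fixed in a statement or construction, never on $n$.

### 2.2. Manipulator Kinematics

**Assumption 1.** The manipulator is a serial chain with a fixed base and $n$ revolute joints without limits. The origin of body frame $i$ lies on joint axis $i$. Consecutive origins are at most $\ell$ apart and may coincide. The target is a constant configuration of the chain.

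Let $\mathcal C_n$ be the class of such chains together with their targets. Joint angles $\theta_i\in(-\pi,\pi]$ are measured from the target. Since $K$ is invariant under rotations of a body frame, all body frames may be taken parallel to the inertial frame at the target.

A member of $\mathcal C_n$ is then specified by unit axes $a_i$ and origins $c_i$, with $c_0=c_1=0$ and $|c_i-c_{i-1}|\le\ell$. Write $\xi_i=(a_i,0)$, and let $Q_i$ be translation by $c_i-c_{i-1}$. The link errors $e_i=(\mathcal T_i^d)^{-1}\mathcal T_i$ obey
$$e_0=I,\qquad e_i=Q_i^{-1}e_{i-1}Q_i\exp(\theta_i\xi_i). \tag{2}$$
The body twists $V_i=J_i(\theta)\dot\theta$ obey
$$V_0=0,\qquad V_i=A_iV_{i-1}+\dot\theta_i\xi_i,\qquad A_i=\exp(-\theta_i\,\mathrm{ad}_{\xi_i})\,\mathrm{Ad}_{Q_i^{-1}}. \tag{3}$$
In particular, all $V_i$ vanish only if $\dot\theta=0$.

Let $\eta_i=(\omega_i,v_i)=\log e_i$, with the principal logarithm unless stated otherwise. For scalar gains $k_i>0$, the sum of the link energies of [1] is
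$$\Psi=\frac12\sum_{i=1}^nk_i\,\eta_i^\top K\eta_i. \tag{4}$$

### 2.3. Closed-Loop Dynamics

Let $M_i\succ0$ be the spatial inertias and let $\gamma>0$. Gravity is absent or compensated. The joint modules are omitted, as in the simulations of [1]; Remark 2 returns to them.

With required twists $-\gamma\eta_i$ and velocity gains $k_iK/\gamma$, the MGC closed loop is
$$\sum_iJ_i^\top\big(M_i\dot U_i-\mathrm{ad}_{V_i}^\top M_iU_i+\gamma^{-1}k_iKU_i\big)=0,\qquad U_i=V_i+\gamma\eta_i. \tag{5}$$
The corresponding gradient closed loop is
$$\sum_iJ_i^\top\big(M_i\dot V_i-\mathrm{ad}_{V_i}^\top M_iV_i+\gamma^{-1}k_iKV_i\big)+\nabla\Psi=0. \tag{6}$$

In both cases the equilibria are the zeros of $g=\sum_ik_iJ_i^\top w(\eta_i)$, where $w(\eta)=K\eta$ for (5) and $w(\eta)=\Lambda(\eta)^\top K\eta$ for (6). Write $w_i=w(\eta_i)=(w_i^r,w_i^p)$. The transmitted wrenches $F_j=(\mu_j,f_j)$ are given by
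$$F_{n+1}=0,\qquad F_j=k_jw_j+A_{j+1}^\top F_{j+1},\qquad g_j=\langle F_j,\xi_j\rangle. \tag{7}$$
Since origins $i$ and $j$ are at most $\ell|i-j|$ apart,
$$|f_j|\le\sum_{i\ge j}k_i|w_i^p|,\qquad |\mu_j|\le\sum_{i\ge j}k_i\big(|w_i^r|+\ell(i-j)|w_i^p|\big). \tag{8}$$

**Lemma 1.** *Both choices of $w$ are smooth on $|\omega|<2\pi$ and have the following properties.*

(a) $\langle w(\eta),\eta\rangle=\eta^\top K\eta$.

(b) $|w(\eta)-K\eta|\le C|\eta|^2$ *for* $|\omega|\le3\pi/2$.

(c) $w(\omega,0)=(\kappa_r\omega,0)$.

(d) *Planar twists are mapped to planar wrenches.*

**Proof.** All claims are immediate for $K\eta$. The matrix $\Lambda(\eta)$ is a power series in $\mathrm{ad}_\eta$ with constant term $I$, and it is affine in $v$. Together with $\mathrm{ad}_\eta\eta=0$, this gives (a) and (b). Properties (c) and (d) follow from $\mathrm{ad}_\eta^\top(\mu,f)=(\mu\times\omega+f\times v,\ f\times\omega)$. ∎

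### 2.4. Power Balance of the Modular System

The cancellation of virtual power flows [2] is a summation by parts in (7). For arbitrary twists $Y_1,\dots,Y_h$ and $Y_0=0$, it reads
$$\sum_{i\le h}k_i\langle w_i,Y_i\rangle=\sum_{j\le h}\langle F_j,Y_j-A_jY_{j-1}\rangle-\langle F_{h+1},A_{h+1}Y_h\rangle, \tag{9}$$
where the last term is absent for $h=n$. It will be applied to $Y_i=\eta_i$. These twists satisfy the joint constraints only to first order, and the remainder is the central object of the analysis.

**Definition 1.** The *defect* of joint $j$ is $\Delta_j=\eta_j-A_j\eta_{j-1}-\theta_j\xi_j$.

**Lemma 2.** *There is $r_0\in(0,1]$, depending only on $\ell$, with the following property. If $|\eta_{j-1}|,|\eta_j|\le r_0$ and $\sigma_j=|\eta_{j-1}|^2+|\eta_j|^2$, then*
$$|\theta_j|\le|\omega_{j-1}|+|\omega_j|,\qquad |\Delta_j|\le C\sigma_j,$$
*and the rotational part of $\Delta_j$ is $-\frac12\omega_{j-1}\times\omega_j+O(\sigma_j^{3/2})$.*

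**Proof.** The first bound is the triangle inequality for rotation angles in (2). Put $X=\mathrm{Ad}_{Q_j^{-1}}\eta_{j-1}$ and $Y=\theta_j\xi_j$. Up to errors $O(\sigma_j^{3/2})$, the Baker–Campbell–Hausdorff formula and (3) give
$$\eta_j=X+Y+\tfrac12[X,Y],\qquad A_j\eta_{j-1}=X+[X,Y].$$
Hence $\Delta_j=-\frac12[X,\eta_j]+O(\sigma_j^{3/2})$. The rotational part of $X$ is $\omega_{j-1}$. ∎

## 3. Modular Geometric Control with Identical Gains

Throughout this section $k_i=1$.

**Definition 2.** An *undesired equilibrium* is a configuration $\theta\ne0$ with $g(\theta)=0$ and all $|\omega_i|<\pi$. Let $\Psi_n^*$ be the infimum of $\Psi$ over the undesired equilibria of all members of $\mathcal C_n$.

**Theorem 1.** *For each of the closed loops (5) and (6),*
$$\lim_{n\to\infty}n^3\Psi_n^*=\frac{81}{2}\,\beta .$$

**Proof.** *Lower bound.* At an undesired equilibrium, put
$$S_r=\kappa_r\sum_i|\omega_i|^2,\qquad S_p=\kappa_p\sum_i|v_i|^2,\qquad S=S_r+S_p=2\Psi>0.$$
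We may assume $S\le81\beta n^{-3}$. Then $|\eta_i|\le Cn^{-3/2}$ and $\sum_i|\eta_i|\le C/n$. Using (8), Lemma 1(b), the Cauchy–Schwarz inequality and $\sum_{s<n}s^2\le n^3/3$, we obtain
$$|f_j|\le\frac Cn,\qquad |\mu_j|\le\ell\sqrt{\frac{\kappa_pn^3S_p}{3}}+\frac Cn\le C. \tag{10}$$

Since $g=0$, identity (9) and Lemma 1(a) give $S=\sum_j\langle F_j,\Delta_j\rangle$. For large $n$, Lemma 2 therefore yields
$$S\le\frac12\sum_j|\mu_j||\omega_{j-1}||\omega_j|+\frac{CS}{n}\le\frac{\ell}{2\kappa_r}\sqrt{\frac{\kappa_pn^3}{3}}\,\sqrt{S_p}\,S_r+\frac{CS}{n}.$$
The maximum of $\sqrt{S_p}\,S_r$ subject to $S_p+S_r=S$ is $2S^{3/2}/(3\sqrt3)$. Thus $1-C/n\le\frac19\sqrt{n^3S/\beta}$, and $\liminf n^3\Psi_n^*\ge81\beta/2$.

*Upper bound.* We prescribe the link errors and read off the joint axes from them. Fix an integer $m\ge2$, put $\lambda=(m-1)/m$, and fix $z\in(2/\lambda,4/\lambda)$.

Take $c_1=\dots=c_{m+1}=0$. For $i>m$, let $c_i=d_i\mathbf e_x$ with $d_i=(i-m-1)\ell$. For $i>m+1$, take $a_i=\mathbf e_y$ and $\theta_i=0$. Define
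$$N=\sum_{i>m}(\kappa_r+\kappa_pd_i^2),\qquad \epsilon=\sqrt{\kappa_r/N},\qquad b=\sqrt{\frac{2z^2}{m(\lambda z-2)}}.$$
Then $\kappa_r\epsilon^2=(3+o(1))\beta n^{-3}$.

Choose $u_1,\dots,u_m\perp\mathbf e_z$ such that $u_m=-b\mathbf e_y$ and each vector is its predecessor turned by $-\pi/2$ about $\mathbf e_z$. Set $u_0=u_{m+1}=0$. For unknown reals $z_1,\dots,z_{m+1}$ and $z_0=0$, put
$$E_j=\exp(\epsilon^2z_j\mathbf e_z)\exp(\epsilon u_j)\in SO(3).$$
For $1\le j\le m+1$, define $\theta_j>0$ and $a_j$ by $\theta_ja_j=\log(E_{j-1}^{-1}E_j)$. By (2), link $j\le m+1$ has error $E_j$. The links $i>m$ are turned together about the $z$-axis, so
$$\eta_i=\epsilon^2z_{m+1}(\mathbf e_z,d_i\mathbf e_y),\qquad i>m.$$

By Lemma 1(d), the wrenches of these links are planar. Hence $g_j=0$ for $j>m+1$. By Lemma 1(a), their total moment about the origin is $N\epsilon^2z_{m+1}\mathbf e_z$. Lemma 1(c) then shows that the moment transmitted through joint $j\le m+1$ is, in the inertial frame,
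$$\bar\mu_j=\kappa_r\Big(\sum_{i=j}^m\log E_i+z_{m+1}\mathbf e_z\Big). \tag{11}$$
The current axis of this joint, multiplied by $\theta_j$, is
$$\log(E_jE_{j-1}^{-1})=\epsilon(u_j-u_{j-1})+\epsilon^2y_j\mathbf e_z+O(\epsilon^3), \tag{12}$$
where $y_j=z_j-z_{j-1}+\frac12\mathbf e_z\cdot(u_{j-1}\times u_j)$.

The scalar product of (11) and (12) is $\theta_jg_j$. Thus $\Phi_j=\theta_jg_j/(\kappa_r\epsilon^2)$ depends on $n$ only through $\epsilon$ and extends analytically to $\epsilon=0$, where
$$\Phi_j=(u_j-u_{j-1})\cdot\sum_{i=j}^mu_i+z_{m+1}y_j. \tag{13}$$
Summing (13) gives
$$\sum_{j=1}^{m+1}\Phi_j=z_{m+1}^2-\tfrac12(m-1)b^2z_{m+1}+mb^2. \tag{14}$$

By the choice of $b$, one root of (14) is $z$. The other is $2z/(\lambda z-2)>z$, so the root $z$ is simple. With $z_{m+1}=z$, the equations $\Phi_1=\dots=\Phi_m=0$ are linear and triangular in $z_1,\dots,z_m$, with diagonal entries $z\ne0$. The system $\Phi=0$ therefore has a nondegenerate solution at $\epsilon=0$.

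The implicit function theorem continues this solution to small $\epsilon$, that is, to all large $n$. The result is an undesired equilibrium of both closed loops, with
$$\Psi=\frac{\kappa_r\epsilon^2}{2}\big(mb^2+z^2+o(1)\big)=\Big(\frac{3\lambda z^3}{2(\lambda z-2)}+o(1)\Big)\frac{\beta}{n^3}. \tag{15}$$
For $z=3/\lambda$ the coefficient is $81/(2\lambda^2)$. Since $m$ is arbitrary, $\limsup n^3\Psi_n^*\le81\beta/2$. ∎

**Remark 1.** For (6) and large $n$, every motion whose kinetic plus configuration energy is below $\Psi_n^*$ converges to the target, by LaSalle's principle. No higher level has this property on all of $\mathcal C_n$. Thus $\Psi_n^*$ is the best energy certificate available without knowledge of the chain.

The next theorem shows that these equilibria can attract motions. Let $\mathcal R_n$ be the following arm. Its first three axes meet at the common origin of the first three frames. Axis 2 makes an angle of $45^\circ$ with each of axes 1 and 3. Axes $3,\dots,n$ are parallel and form a planar arm with links of length $\ell$.

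**Theorem 2.** *Fix $\gamma>0$, $\bar M>0$ and $c>162$. For all sufficiently large $n$, the arm $\mathcal R_n$ has a target and an undesired equilibrium with*
$$\Psi\le c\beta n^{-3},\qquad |\theta|=O(n^{-3/2}).$$
*This equilibrium is locally exponentially stable for both (5) and (6), for all inertias $0\prec M_i\preceq\bar MI$.*

**Proof.** *Construction.* In the preceding construction take $m=2$. Then $z\in(4,6)$, $b^2=2z^2/(z-4)$, $u_1=b\mathbf e_x$ and $u_2=-b\mathbf e_y$. The coefficient in (15) tends to $162$ as $z\uparrow6$. Fix $z$ so that it is less than $c$.

To obtain exactly $\mathcal R_n$, treat $u_1\perp\mathbf e_z$ as an additional unknown and append the equations $a_1\cdot a_2=a_2\cdot a_3=-1/\sqrt2$. At $\epsilon=0$ they involve only $u_1$. They prescribe two angles of the triangle $0,u_1,u_2$, whose side $u_2$ is fixed, and so determine $u_1=b\mathbf e_x$ nondegenerately. The enlarged Jacobian is block triangular and invertible, and the solution has $u_1=b\mathbf e_x+O(\epsilon)$.

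If $z_2=z_3$, then $\log(E_3E_2^{-1})\perp\mathbf e_z$, so $\Phi_3=0$ exactly. Since $\partial\Phi_3/\partial z_2\ne0$, the solution must have $z_2=z_3$. Hence $a_3=\mathbf e_y$, and the chain is $\mathcal R_n$. Only $\theta_1,\theta_2,\theta_3$ are nonzero, and they are $O(\epsilon)$.

*Stiffness.* Let $H=Dg$ at the equilibrium. For $x,y\in\mathbb R^n$, write $X_i=J_ix$, $Y_i=J_iy$ and $\|x\|^2=\sum_iX_i^\top KX_i$. All error terms below are uniform over $\|x\|=\|y\|=1$. Since $\max_i|\eta_i|\to0$,
$$y^\top Hx=\sum_iY_i^\top KX_i+\sum_i\langle w_i,\partial_xY_i\rangle+o(1).$$
The Maurer–Cartan identity $\partial_xY_i-\partial_yX_i=-[X_i,Y_i]$ gives
$$y^\top Hx-x^\top Hy=o(1). \tag{16}$$
Differentiating (3) gives $\partial_xX_j-A_j\partial_xX_{j-1}=[A_jX_{j-1},X_j]$. By (9),
$$x^\top Hx=1+\sum_j\langle F_j,[A_jX_{j-1},X_j]\rangle+o(1). \tag{17}$$

For $j=1,2$, equation (13) gives $y_j=-b^2/z$ at $\epsilon=0$. Let $\bar a_j$ be the vector (12) divided by $\epsilon b$. Then
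$$\bar a_1=\mathbf e_x+O(\epsilon),\qquad \bar a_2=-\mathbf e_x-\mathbf e_y+O(\epsilon),\qquad \bar a_j\cdot\mathbf e_z=-\epsilon b/z+O(\epsilon^2).$$
In the inertial frame, the angular parts of $X_1$ and $X_2$ are $\alpha_1\bar a_1$ and $\alpha_1\bar a_1+\alpha_2\bar a_2$, with $\alpha_1,\alpha_2$ bounded.

The remaining axes equal $\mathbf e_y$. For $i\ge3$, the body-frame angular part of $X_i$ therefore has the form $(\chi,\phi_i,\zeta)$, where
$$\chi=\alpha_1-\alpha_2+O(\epsilon),\qquad \zeta=-\epsilon(b/z)(\alpha_1+\alpha_2)+O(\epsilon^2).$$
The linear part of $X_i$ has $y$-component $d_i\zeta$. These links contribute at least $(n-2)\kappa_r\chi^2+N\zeta^2$ to $\|x\|^2$. Hence $\chi=o(1)$ and $\alpha_2=\alpha_1+o(1)$. Including the first two links gives
$$1\ge\kappa_r\alpha_1^2\Big(2+\frac{4b^2}{z^2}\Big)-o(1)=\kappa_r\alpha_1^2\,\frac{2z}{z-4}-o(1). \tag{18}$$

In (17), the term $j=1$ vanishes. By (11), the term $j=2$ is
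$$\alpha_1\alpha_2\,\bar\mu_2\cdot(\bar a_1\times\bar a_2)=-\kappa_rz\alpha_1^2+o(1).$$

For $j\ge3$, the bounds $|f_j|\le C/n$ and $|\mu_j|\le C$ hold as in (10), because $\Psi=O(n^{-3})$. The forces thus contribute $O(1/n)$ in total. The moments have the form $\mu_j=\tilde\mu_j\mathbf e_z$, and $[A_jX_{j-1},X_j]=x_j[X_j,\xi_j]$, so they contribute $\chi\sum_{j\ge3}\tilde\mu_jx_j$.

Here $x_3$ and all $\phi_j$ are bounded, $x_j=\phi_j-\phi_{j-1}$ for $j\ge4$, and
$$\sum_{j\ge3}|\tilde\mu_j-\tilde\mu_{j+1}|\le\sum_{j\ge3}\big(|w_j|+\ell|f_{j+1}|\big)\le C.$$
Summation by parts bounds the contribution of the moments by $C|\chi|=o(1)$. Combining (17) and (18),
$$x^\top Hx\ge1-\frac{z-4}{2}-o(1)=\frac{6-z}{2}-o(1). \tag{19}$$

*Dynamics.* Each closed loop linearizes to $\mathsf M\ddot x+\mathsf B\dot x+Hx=0$, where $\mathsf M=\sum_iJ_i^\top M_iJ_i$. Put $\mathsf D=\sum_iJ_i^\top KJ_i$. For (6), $\mathsf B=\mathsf D/\gamma$. For (5),
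$$\mathsf Bx=\gamma^{-1}\mathsf Dx+\gamma\sum_iJ_i^\top\big(M_i\Lambda(\eta_i)X_i-\mathrm{ad}_{X_i}^\top M_i\eta_i\big),$$
so $\mathsf B=\mathsf D/\gamma+\gamma\mathsf M+o(1)$ as a bilinear form in the norm $\|\cdot\|$.

Let $s$ be an eigenvalue with complex mode $x$, normalized by $x^*\mathsf Dx=1$. Then $\mathsf ms^2+\mathsf bs+\mathsf h=0$, where $\mathsf m=x^*\mathsf Mx$, $\mathsf b=x^*\mathsf Bx$ and $\mathsf h=x^*Hx$. For large $n$, (16) and (19) give
$$0<\mathsf m\le C,\quad |\mathsf b|\le C,\quad \operatorname{Re}\mathsf b\ge\frac1{2\gamma},\quad \operatorname{Re}\mathsf h\ge\frac{6-z}{4},\quad \operatorname{Im}\mathsf h=o(1).$$
In particular $s\ne0$. If $\operatorname{Re}s\ge0$, the real part of $\mathsf ms+\mathsf b+\mathsf h/s=0$ yields $|s|\le2\gamma|\operatorname{Im}\mathsf h|=o(1)$. Then $\mathsf h=-\mathsf ms^2-\mathsf bs=o(1)$, a contradiction. All eigenvalues therefore have negative real part. ∎

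In physical terms, the shoulder is close to a singularity and the planar arm cannot correct its own yaw. The lever arms give this yaw a stiffness of order $n^3$, which holds the two shoulder links in the wrong posture.

**Remark 2.** Undesired equilibria of energy $O(n^{-3})$ also exist when the joint modules of [1] are included with a fixed gain $k_a$. At rest, these modules add $k_a\gamma\,\xi_j^\top(\eta_j-A_j\eta_{j-1})$ to $g_j$. In the construction of Theorem 1, this term vanishes for $j>m+1$ and adds $(k_a\gamma/\kappa_r)|u_j-u_{j-1}|^2$ to (13). The constant term of (14) is then multiplied by $1+2k_a\gamma/\kappa_r$. For a sufficiently large fixed $b$, the quadratic still has a simple positive root, and the same continuation applies. Adaptation does not help, since the estimated inertias do not enter the torque at rest.

**Remark 3.** The stability proof in [1] uses its relation (35). At a set point with $\Gamma_i=\gamma I$, that relation requires $\Delta_j$ to be a multiple of $\xi_j$, which fails in general by Lemma 2. By Remark 2, the convergence asserted in [1, Theorem 2] cannot hold on a neighborhood independent of the chain and of $n$ when the gains are fixed. Local stability of the target for a fixed robot is not contradicted.

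## 4. Modular Geometric Control with Graded Gains

We now let the gains vary along the chain. The first result also covers anisotropic, chordal and nonquadratic link energies.

**Theorem 3.** *Let $\psi:SE(3)\to[0,\infty)$ be continuous and vanish exactly at the identity, and let $0<r<\pi$. There is $q>1$, depending only on $\psi$ and $r$, with the following property. If $n\ge3$ and*
$$\sum_{i=1}^nk_i<q^{\lfloor(n-1)/2\rfloor}k_n, \tag{20}$$
*then for some member of $\mathcal C_n$ the energy $\sum_ik_i\psi(e_i)$ has a local minimum other than the target, at which every link error is a rotation by less than $r$.*

**Proof.** All origins will coincide, so all link errors are rotations. Write $\angle R$ for the angle of a rotation $R$. Choose $r'\in(0,r)$ so small that
$$\overline\psi:=\max_{\angle R\le r'}\psi(R)<\min_{\angle R\ge r}\psi(R).$$

Let $a$ be the unit vector along $(1,1,s)$, where $s>0$. Let $\delta(\phi,\varphi)$ be the angle between $\exp(\phi\mathbf e_x)\exp(\varphi\mathbf e_y)a$ and $a$. At a zero of $\delta$, the vector $\exp(\varphi\mathbf e_y)a=\exp(-\phi\mathbf e_x)a$ has the same first two components as $a$. It is therefore $a$ or its mirror image in the $xy$-plane.

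Thus $\delta$ has exactly one zero on the torus besides the origin, and at that zero $|\phi|=|\varphi|=2\arctan s$. For small $s$, choose a closed disc $B$ about it that excludes the origin and lies in $|\phi|+|\varphi|<r'$. Put
$$\delta_0=\min_{\partial B}\delta>0,\qquad \underline\psi=\min_{\angle R\ge\delta_0}\psi(R)>0,\qquad q=1+\underline\psi/\overline\psi .$$

Write $\Sigma_j=\sum_{i\ge j}k_i$. By (20), some $j\le n-2$ satisfies $\Sigma_j<q\Sigma_{j+2}$, that is,
$$(k_j+k_{j+1})\overline\psi<\Sigma_{j+2}\,\underline\psi. \tag{21}$$
Give joints $1,\dots,j$ the axis $\mathbf e_x$, joint $j+1$ the axis $\mathbf e_y$, and all later joints the axis $a$. Partial sums of joint angles provide independent coordinates in which
$$e_i=\exp(\phi_i\mathbf e_x)\ \ (i\le j),\qquad e_{j+1}=e_j\exp(\varphi\mathbf e_y),\qquad e_i=e_{j+1}\exp(\chi_ia)\ \ (i>j+1).$$

Minimize the energy over $(\phi_j,\varphi)\in B$, with all other coordinates free. At the center of $B$, every error except $e_j$ and $e_{j+1}$ can be made the identity. The minimum is therefore at most the left side of (21).

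On $\partial B$, every $e_i$ with $i>j+1$ moves $a$ by at least $\delta_0$. The energy there is at least the right side of (21). A minimizer is consequently interior, and is a local minimum different from the target.

At this minimizer, $\phi_i=0$ for $i<j$. For $i>j+1$, comparison with $\chi_i=0$ gives $\psi(e_i)\le\psi(e_{j+1})\le\overline\psi$. Hence all link errors have angle less than $r$. ∎

For the energy (4), these minima are equilibria of both (5) and (6), by Lemma 1(c). The next theorem is the converse.

**Theorem 4.** *There are $\rho>1$ and $C_0>0$, depending only on $\kappa_r,\kappa_p,\ell$, with the following property. Suppose $k_{i+1}\le k_i/\rho$ for all $i<n$. Then, for every member of $\mathcal C_n$, every configuration, every choice of logarithms with $|\omega_i|\le3\pi/2$, and both choices of $w$,*
$$\Psi\le C_0\sum_{j=1}^n\frac{g_j^2}{k_j}. \tag{22}$$
*In particular, neither (5) nor (6) has an undesired equilibrium.*

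**Proof.** Put $G^2=\sum_jg_j^2/k_j$. We shall choose $r\in(0,r_0]$ and then $\rho\ge2$. The constants $C$ below depend on neither.

Let $h$ be the first index with $|\eta_h|>r$. If there is none, put $h=n+1$ and $k_h=0$. Let $S=\sum_{i<h}k_i|\eta_i|^2$.

*Wrench bounds.* By (1), the position error of link $h-1$ is at most $1$. For $i\ge h$, that of link $i$ is therefore at most $1+2\ell(i-h+1)$. Equation (1) and Lemma 1(b) give
$$|\eta_i|\le C(1+i-h),\qquad |w_i|\le C(1+i-h)^2\qquad(i\ge h).$$
The geometric decay of the gains absorbs these polynomial factors. By (8),
$$\sum_{i\ge h}k_i|\eta_i|^2\le Ck_h,\qquad |F_h|\le Ck_h,\qquad |F_{h+1}|\le Ck_h/\rho, \tag{23}$$
where wrenches with index above $n$ are zero. Likewise $|F_j|\le C(r+1/\rho)k_j$ for $j<h$.

*Links before $h$.* Apply (9) to $\eta_1,\dots,\eta_{h-1}$. Lemma 2 gives
$$\sum_{j<h}|g_j\theta_j|\le2G\sqrt S,\qquad \sum_{j<h}|\langle F_j,\Delta_j\rangle|\le C(r+1/\rho)S.$$
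The boundary term is at most $Ck_h|\eta_{h-1}|\le C\sqrt{k_hS/\rho}$. Therefore
$$S\le C\Big(G\sqrt S+(r+1/\rho)S+\sqrt{k_hS/\rho}\Big).$$
Fix $r$ small enough, and take $\rho$ large enough, to absorb the middle term. Then
$$\sqrt S\le C\big(G+\sqrt{k_h/\rho}\big). \tag{24}$$

*Link $h$.* We claim that $k_h\le\rho^2G^2$ if $\rho$ is large. Otherwise $h\le n$ and $|g_h|<k_h/\rho$, while (24) gives
$$|\eta_{h-1}|\le\sqrt{S/(\rho k_h)}\le C/\rho.$$
By (2), $\exp\eta_h$ is then within $C/\rho$ of $\exp(\theta_h\xi_h)$.

The vector $\eta_h$ lies in a fixed compact subset of $\{|\omega|<2\pi\}$, where $\exp$ is a local diffeomorphism. For large $\rho$, the element $\exp(\theta_h\xi_h)$ thus has a logarithm within $C/\rho$ of $\eta_h$, with rotation angle at most $7\pi/4$. Every such logarithm has the form $s\xi_h$ with $s$ real. Lemma 1(c), (7) and (23) now give
$$g_h=k_h\big(\kappa_rs+O(1/\rho)\big).$$
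Hence $|s|\le C/\rho$ and $|\eta_h|\le C/\rho$. For large $\rho$ this contradicts $|\eta_h|>r$, which proves the claim.

Fix such a $\rho$. By (23), (24) and the claim, $\Psi\le C(S+k_h)\le C\rho^2G^2$. ∎

For gradient feedback, (22) is a Polyak–Łojasiewicz inequality [11] with a constant independent of $n$. Continuous state feedback cannot stabilize the target globally [12], so we borrow the hysteresis idea of Mayhew, Sanfelice and Teel [13]. Each $\eta_i$ starts at a logarithm with $|\omega_i|\le\pi$ and is continued along the motion. When $|\omega_i|$ reaches $3\pi/2$, it is reset to the principal logarithm, whose angle is $\pi/2$.

**Theorem 5.** *With the gains of Theorem 4 and this reset rule, the target is globally asymptotically stable for (6), for every $n$ and every member of $\mathcal C_n$. With the same rule, the kinematic law $\dot\theta_j=-k_j^{-1}\partial\Psi/\partial\theta_j$ satisfies $\Psi(t)\le\exp(-t/C_0)\Psi(0)$.*

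**Proof.** Let $\mathcal H=\frac12\sum_iV_i^\top M_iV_i+\Psi$. Between resets, (6) gives
$$\dot{\mathcal H}=-\gamma^{-1}\sum_ik_iV_i^\top KV_i .$$
By (1), a reset does not increase $|v_i|$. It therefore lowers $\mathcal H$ by at least $k_i\kappa_r\pi^2$, so only finitely many resets occur.

After the last reset, $(\theta,\dot\theta,\eta)$ follows a smooth flow and remains in a compact set on which all $|\omega_i|\le3\pi/2$. By LaSalle's principle it approaches the set where $\dot\theta=0$ and $g=0$. By (22), that set is the target. Lyapunov stability holds because $\mathcal H$ is positive definite and nonincreasing.

For the kinematic law, $\dot\Psi=-\sum_jg_j^2/k_j\le-\Psi/C_0$ between resets. Resets are again finite in number and decrease $\Psi$. ∎

## 5. Results and Scope

Table 1 collects the conclusions for the energy (4).

**Table 1.** Worst-case behavior over $\mathcal C_n$ for large $n$.

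| Gains | Conclusion |
|---|---|
| $k_i=1$ | Undesired equilibria begin at energy $(81/2+o(1))\beta n^{-3}$ |
| $k_i=1$, bounded inertias | Stable ones exist at energy $(162+o(1))\beta n^{-3}$ |
| $\max k_i/\min k_i=\exp(o(n))$ | Spurious minima occur with arbitrarily small link errors |
| $k_{i+1}\le k_i/\rho$ | The target is the only equilibrium |

The negative results are worst-case statements. They use targets near kinematic singularities, and the chains in Theorem 3 have concurrent and repeated axes. A particular robot and target may behave much better. The results concern controllers that sum link wrenches as in (7), and do not apply to every modular architecture.

The constants $\rho$ and $C_0$, and the smallest $n$ admissible in Theorem 2, have not been computed. The optimal constant for stable equilibria is located only between $81/2$ and $162$. For MGC with graded gains, uniqueness of the equilibrium is proved, but global convergence is proved only for gradient feedback.

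## 6. Conclusion

This paper determined how link-wise logarithmic regulation of serial revolute chains scales with the number of modules. The link errors violate the joint constraints at second order, and the accumulated wrench amplifies this defect. With identical isotropic gains, the worst-case energy of undesired equilibria consequently decays as $n^{-3}$, with a sharp constant, and stable equilibria occur at the same order. Among scalar gain schedules, a spread exponential in $n$ is necessary and sufficient to clear a fixed neighborhood of the target for all chains. Extensions to time-varying references and branched mechanisms remain open.
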